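# A Polynomial-Time Multivariate Median with Minimax Bias for Every Spherical Unimodal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The univariate median is efficiently computable and needs no tuning. It also has the smallest possible contamination bias for every symmetric unimodal distribution and every contamination rate. We give an estimator in $\mathbb R^d$ with all of these properties. It is a deterministic polynomial-time algorithm whose only input is the data. Suppose that a fraction $1-\varepsilon>1/2$ of $n$ points is drawn from an unknown spherical unimodal distribution with centre $\mu$ and centred marginal distribution function $F$, and that an adversary adds the rest. Then, with probability $1-\delta$,
$$F(\|\hat\mu-\mu\|)\le \frac1{2(1-\varepsilon)}+O\Big(\sqrt{\frac{d+\log(1/\delta)}{n}}\Big).$$
The first term is exactly optimal, the constant in the second is absolute, and no moments are assumed. The algorithm locates a region of space that contains few outliers and applies a spectral certificate inside it.

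## 1 Introduction

### 1.1 Background and Problem Statement

Huber (1964) showed that the median minimizes the worst-case bias of a location estimate when an $\varepsilon$ fraction of the data is arbitrary. Write $H(x)$ for the probability that one coordinate of the noise lies in $[-x,x]$. The optimal bias $b$ solves $H(b)=\varepsilon/(1-\varepsilon)$, and the median attains it without knowing $\varepsilon$ or $H$.

The standard multivariate substitutes lose some of these properties. Depth-based medians have about twice the optimal bias, and no polynomial-time algorithm is known for them in high dimensions. Spectral estimators are efficient, but those with error $O(\varepsilon)$ assume Gaussian or similar noise of known scale, and their published guarantees lose constant factors.

We consider the following problem. Given only $n$ contaminated points in $\mathbb R^d$, compute in polynomial time a point $\hat\mu$ such that, for every spherical unimodal noise distribution and every $\varepsilon<1/2$, with probability $1-\delta$,
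$$H(\|\hat\mu-\mu\|)\le \frac{\varepsilon}{1-\varepsilon}+C\Delta,\qquad \Delta=\sqrt{\frac{d+\log(1/\delta)}{n}}. \tag{1}$$
For $d=1$ this is the guarantee of the sample median. We solve the problem in every dimension.

- **Exact bias in polynomial time.** There is no approximation factor in (1), and one polynomial bounds the running time on all inputs.
- **Unknown noise.** The same algorithm handles Gaussian, Student, Cauchy and all other spherical unimodal laws. It is not told their scale or shape.
- **Unknown contamination.** The algorithm receives neither $\varepsilon$ nor $\delta$. The constant $C$ is absolute for all $\varepsilon<1/2$.
- **Linear sample size.** The sampling term has no extra logarithms. Its order is necessary already for clean Gaussian data.

The method keeps a list of balls that may contain $\mu$, each labelled with a guess for the bias. If no single point is a good enough answer for all of them, then at most three balls determine a wedge with few data points. Suppose the ball associated with that wedge is correct and has radius $t$. For standard Gaussian noise, the ratio of outliers to inliers in the wedge is then at most about $\sqrt{2/\pi}\,t$. Hiding a shift of length $t$ from the first two moments requires a ratio of about $t$. Since $\sqrt{2/\pi}<1$, a spectral method can replace the ball by a constant number of smaller ones. After logarithmically many levels, the total number of balls is still polynomial.

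### 1.2 Related and Prior Work

**Minimax Bias.** The two-point lower bound is due to Huber (1964) and, in general form, to He and Simpson (1993). For spherical laws and $\varepsilon$ below its breakdown point, Tukey's median has bias given by $H(b)=2\varepsilon/(1-\varepsilon)$ (Chen and Tyler, 2002). The projection median also has about twice the univariate bias (Adrover and Yohai, 2002). Chen, Gao and Ren (2018) proved that Tukey's median is rate-optimal for Gaussians in finite samples. Our partition into cones around the contact points of an enclosing ball follows the idea behind Linhart's (1977) inequality between mean width and circumradius. We need a version with only three cones that holds for each cone separately.

**Efficient Robust Estimation.** Spectral certificates were introduced by Diakonikolas et al. (2016) and by Lai, Rao and Vempala (2016). For $\mathcal N(\mu,I)$ with added outliers and small $\varepsilon$, Diakonikolas et al. (2018) approach error $\sqrt\pi\,\varepsilon$ in polynomial time. This is a factor $\sqrt2$ above the lower bound. Diakonikolas, Kane, Pensia and Pittas (2023) obtain error $O(\varepsilon)$ from $\tilde O(d/\varepsilon^2)$ samples in almost linear time. Without moment assumptions, Novikov, Steurer and Tiegel (2023) obtain error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for spherical laws, against an adversary who may also delete points.

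We borrow three techniques from this literature. Filtering along logarithmically many directions at once comes from Diakonikolas et al. (2018). Filtering data projected onto a sphere comes from Novikov et al. (2023). The soft downweighting rule is standard; see Dong, Hopkins and Li (2019).

## 2 Preliminaries

### 2.1 Contamination and Minimax Bias

**Definition 2.1 (Spherical unimodal noise).** A random vector $Z\in\mathbb R^d$ is *spherical unimodal* if it has a density $f(\|z\|)$ with $f$ nonincreasing. We write $H(x)=\Pr(|Z_1|\le x)=2F(x)-1$.

The function $H$ is continuous, nondecreasing and concave on $[0,\infty)$, with $H(0)=0$. Hence $H$ is subadditive and $H(x)/x$ is nonincreasing. A projection of $Z$ is again spherical unimodal, also after conditioning on an event determined by orthogonal coordinates.

**Definition 2.2 (Additive contamination).** A multiset $S$ of $n$ points is *$\varepsilon$-contaminated* if it contains $m=(1-\varepsilon)n>n/2$ independent copies of $X=\mu+Z$, called inliers. The other points may depend arbitrarily on the inliers.

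Let $P$ be the law of $X$ and $P_m$ the empirical law of the inliers. Put $\eta=\varepsilon/(1-\varepsilon)=n/m-1$.

**Fact 2.1 (Huber; He and Simpson).** *Let $H(b)=\eta$. Given any number of samples from $(1-\varepsilon)P+\varepsilon Q$, no estimator has error less than $b$ with probability above $1/2$ for all $\mu$ and $Q$. This holds even if $f$ and $\varepsilon$ are known.*

Indeed, $(1-\varepsilon)\max\{f(\|x-be_1\|),f(\|x+be_1\|)\}$ integrates to $(1-\varepsilon)(1+H(b))=1$. It is therefore a contamination of the laws centred at both $be_1$ and $-be_1$.

We work in exact real arithmetic. Besides elementary operations, the algorithm uses symmetric eigendecomposition and convex quadratic programming (Kozlov, Tarasov and Khachiyan, 1980), which we count as polynomial-time primitives.

All constants are absolute. We fix $\xi=10^{-7}$. The appendix then fixes integers $N,d_0$ and a large constant $C_1$. A large constant $K$, used only in the analysis, is chosen last. Constants hidden in $O(\cdot)$ do not depend on $C_1$ or $K$. We write $\Pi_T$ for the orthogonal projection onto a subspace $T$.

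### 2.2 Regularity of the Inliers

Call a set *basic* if it has the form
$$\Big\{x:\ \kappa\|x\|^2+\textstyle\sum_{j=1}^3\kappa_j\langle a_j,x\rangle^2+\langle a_0,x\rangle+\kappa_0>0\Big\}.$$
Let $\mathcal A$ consist of the Boolean combinations of at most $N+100$ basic sets. The defining expression has degree three in $O(d)$ parameters, so $\mathcal A$ has VC dimension $O(d)$ (Goldberg and Jerrum, 1995).

Put $g=\sqrt d\,Z/\|Z\|$, and let $g_i$ be its value at the $i$th inlier.

**Lemma 2.2.** *Let $\Delta\le1/2$. With probability at least $1-\delta$, (a) holds, and (b) and (c) hold if $d\ge3$.*

*(a) Every $A\in\mathcal A$ satisfies $|P_m(A)-P(A)|=O(\Delta)$.*

*(b) Every $k$-dimensional subspace $T$ and every set $J$ of $\beta m\ge1$ inliers satisfy*
$$\frac1m\sum_{i\in J}\|\Pi_Tg_i\|^2\le1.01k\beta+O\big(\beta\log(e/\beta)+k\Delta^2\big).$$

*(c) Let $\varphi$ be any function with superlevel sets in $\mathcal A$ and with $0\le\varphi\le L(1+\langle u,g\rangle^2)$ for some unit vector $u$. Then $|P_m\varphi-P\varphi|=O(L\Delta)$. This remains true if the inliers receive weights $a_i\in[0,1]$ with $\sum_i(1-a_i)=O(\Delta^2m)$.*

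These bounds are uniform, so they apply to sets and subspaces chosen from the data.

## 3 Localization Guarantees

Throughout this section, assume that the event of Lemma 2.2 holds and that $\eta+2K\Delta<1$. In particular, $\Delta$ is small and $n\ge\Delta^{-2}$ is large. The lemmas are proved in the appendix. Their running-time bounds hold on every input.

**Definition 3.1 (Hypothesis).** A *hypothesis* is a triple $B=(\nu,t,b)$ with $\nu\in\mathbb R^d$ and $t,b>0$. Write $w=\mu-\nu$. The hypothesis is *true* if
$$\|w\|\le t\qquad\text{and}\qquad \eta+K\Delta\le H(b)\le\eta+2K\Delta .$$
It is a *leaf* if $t\le b/n^2$. Its *working radius* is $\tau=b/n$ for a leaf and $\tau=t$ otherwise.

**Definition 3.2 (Light region).** Let $W$ be an open halfspace or an intersection of two nonparallel open halfspaces, and let $U$ be the span of their normals. Let $\omega$ be the fraction of all directions that lie in the cone of which $W$ is a translate. We call $W$ *light* for a hypothesis with $b>1.01\tau$ if:

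1. $\omega\ge1/4$ and $|S\cap W|\le\omega n$;
2. $\nu$ lies in $W$, at distance at least $\tau/1000$ from each bounding hyperplane;
3. $\Pr(\nu+Z\in W)\ge\omega\,(1+H(b-1.002\tau))$.

The first lemma produces light regions without knowing the law of $Z$.

**Lemma 3.1.** *Given a nonempty list of hypotheses, all with $b>1.01\tau$, one can find in polynomial time either*

- *a point $c$ with $\|c-\nu\|\le b-\tau$ for every listed hypothesis, or*
- *a listed hypothesis and a light region for it.*

Call $(B,W)$ *admissible* if $W$ is light for $B$, or if $b\le1.01t$ and $W=\mathbb R^d$. In the second case put $U=\{0\}$. Call an admissible pair *hard* if $B$ is true, $\|w\|>0.99t$ and $\|\Pi_Uw\|<\xi t$. For a hard pair, define
$$\theta=\Pr\big(X\in W,\ |\langle u,Z\rangle|\le t\big),$$
where $u$ is any unit vector orthogonal to $U$.

**Lemma 3.2.** *If $(B,W)$ is admissible and $B$ is true, then $B$ is not a leaf. If the pair is hard, then*
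$$|S\cap W|/m\le P(W)+1.01\,\theta\qquad\text{and}\qquad\theta\ge K\Delta/5. \tag{2}$$

By (2), every $O(\Delta)$ error is an arbitrarily small multiple of $\theta$ once $K$ is large. The next two lemmas use (2) to find a subspace of constant dimension that is correlated with $w$.

**Lemma 3.3.** *Given an admissible pair, one can compute in polynomial time a list of unit vectors in $U^\perp$. If the pair is hard, the list contains a vector $u^*$ with $\langle u^*,w\rangle\ge8\xi t$.*

**Lemma 3.4.** *Given an admissible pair and this list, one can compute in polynomial time a subspace $E\supseteq U$ of dimension at most $d_0$. If the pair is hard, then $\|\Pi_Ew\|\ge\xi t$.*

**Theorem 3.5.** *There are a constant $q<1$ and a polynomial-time procedure* `Split` *with the following property. Given an admissible pair $(B,W)$, it returns at most $2d_0+1$ hypotheses of the form $(\nu',qt,b)$. If $B$ is true, then one of them is true.*

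*Proof.* Put $\gamma=\xi/\sqrt{d_0}$ and $q=\sqrt{1-\gamma^2}\ge0.99$. Compute $E$ by Lemmas 3.3 and 3.4. Return the centres $\nu$ and $\nu\pm\gamma te_j$, where $(e_j)$ is an orthonormal basis of $E$.

Suppose $B$ is true. If $\|w\|\le0.99t$, the centre $\nu$ works. Otherwise $\|\Pi_Ew\|\ge\xi t$: this follows from Lemma 3.4 if the pair is hard, and from $E\supseteq U$ if it is not. So some $u=\pm e_j$ has $\langle u,w\rangle\ge\gamma t$, and then $\|w-\gamma tu\|^2\le(1-\gamma^2)t^2$. ∎

## 4 Computing the Multivariate Median

**Algorithm 1:** `Median`$(S)$

1. Let $c_0$ be a coordinatewise median of $S$.
2. For all $x,x'\in S$ with $b=(x_1-x'_1)/2>0$, put $(c_0,\sqrt d\,b,b)$ on the list.
3. While the list is nonempty:
   - If some listed $B$ has $b\le1.01t$, replace it by `Split`$(B,\mathbb R^d)$.
   - Otherwise apply Lemma 3.1. If it gives a point $c$, **return** $c$. If it gives a pair $(B,W)$, remove $B$ and, unless $B$ is a leaf, add `Split`$(B,W)$.
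4. **Return** $c_0$.

**Theorem 4.1.** *Algorithm 1 runs in time $(nd)^{O(1)}$. There is an absolute constant $C$ such that the following holds for every spherical unimodal $Z$, every $\mu$, every $\varepsilon<1/2$ and every $\delta\in(0,1)$. With probability at least $1-\delta$ over the inliers, and for every choice of outliers, the output satisfies*
$$H(\|\hat\mu-\mu\|)\le\frac{\varepsilon}{1-\varepsilon}+C\sqrt{\frac{d+\log(1/\delta)}n}.$$

*Proof.* The hypotheses form a forest with at most $n^2$ roots and at most $2d_0+1$ children per node. Along a path, $t/b$ starts at $\sqrt d$ and falls by the factor $q$ until it is at most $n^{-2}$. The depth is thus $O(\log(nd))$, and the forest has $(nd)^{O(1)}$ nodes. Every iteration that does not return removes a node. This proves the time bound.

Take $C=2K$. If $\eta+2K\Delta\ge1$, the error bound is trivial. Otherwise assume the event of Lemma 2.2.

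We first show that some root is true. Choose $b_1<b_2$ with $H(b_j)=\eta+jK\Delta$. The events $Z_1\in[b_1,b_2]$ and $Z_1\in[-b_2,-b_1]$ each have probability $K\Delta/2$. By Lemma 2.2(a), each contains an inlier. These two inliers produce a label $b\in[b_1,b_2]$ in Step 2.

For this label, $F(b)\ge n/(2m)+K\Delta/2$. By Lemma 2.2(a), for each coordinate $j$, more than $n/2$ points have $x_j\le\mu_j+b$ and more than $n/2$ have $x_j\ge\mu_j-b$. Hence $\|c_0-\mu\|\le\sqrt d\,b$, and this root is true.

By Lemma 3.2, a true leaf is never removed. By Theorem 3.5, any other true hypothesis that is removed leaves a true child. The list therefore always contains a true hypothesis, and the algorithm returns in Step 3. For a true hypothesis listed at that time,
$$\|c-\mu\|\le(b-\tau)+t\le b\qquad\text{and}\qquad H(b)\le\eta+2K\Delta.\qquad∎$$

**Corollary 4.1.1.** *The same bound, with a larger $C$, holds for $n$ independent samples from $(1-\varepsilon)P+\varepsilon Q$. Thus Algorithm 1 attains the lower bound of Fact 2.1 as $n/d\to\infty$, for all $f$ and $\varepsilon$ simultaneously.*

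*Proof.* We may assume that $\Delta$ is small. By Hoeffding's inequality, the number $m$ of inliers satisfies $n/m-1\le\varepsilon/(1-\varepsilon)+O(\Delta)$ with probability $1-\delta/2$. Condition on such an $m$. If $m\le n/2$ the bound is trivial, and otherwise Theorem 4.1 applies with $\delta/2$. Finally, $H$ is strictly increasing wherever $H<1$. ∎

**Corollary 4.1.2.** *Suppose $\eta+C\Delta<1$. For $\mathcal N(\mu,\sigma^2I)$ and for the spherical Cauchy law of scale $\sigma$, with $\sigma$ unknown, the errors are with probability $1-\delta$ at most*
$$\sigma\,\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}+\frac{C\Delta}2\Big)\qquad\text{and}\qquad\sigma\tan\Big(\frac\pi2(\eta+C\Delta)\Big),$$
*respectively. For small $\varepsilon$ and $\Delta$, the Gaussian bound is $\sigma\big(\sqrt{\pi/2}\,\varepsilon+O(\varepsilon^2+\Delta)\big)$.*

*Proof.* Invert $H(x)=2\Phi(x/\sigma)-1$ and $H(x)=\frac2\pi\arctan(x/\sigma)$. ∎

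## 5 Discussion

The algorithm never estimates the noise distribution or the contamination rate. Both enter only through the label $b$, and every plausible label is kept. Lemma 3.1 can compare hypotheses with different labels because its inequality holds separately for each cone.

The result has three limitations. First, the exponent in the running time is an extremely large constant, so this is not a practical procedure. Second, the adversary may add points but may not delete them. With deletions, statistical query lower bounds indicate that even error $O(\varepsilon)$ is out of reach in polynomial time (Diakonikolas, Kane and Stewart, 2017). Third, elliptical noise is covered only when its shape matrix is known up to scale, by whitening.

## 6 Conclusion

The finite-sample guarantee of the univariate median can be obtained in $\mathbb R^d$ in polynomial time, with $\log(1/\delta)$ replaced by $d+\log(1/\delta)$. One algorithm without tuning parameters does this for all spherical unimodal distributions and all contamination rates below one half. Whether nearly linear time suffices remains open.

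## Appendix

We use standard facts about a coordinate of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$, for $D\ge3$. It has variance one and upper tail at most $e^{-x^2/2}$. Its density is symmetric, unimodal and at most $1/\sqrt{2\pi}$. It converges in law to $\mathcal N(0,1)$ as $D\to\infty$.

### A.1 Proof of Lemma 2.2

**(a)** We use the relative deviation bound of Li, Long and Srinivasan (2001) in the following form. For a class of VC dimension $v$, with probability $1-\delta'$, every member with $P(A)\le p$ satisfies
$$|P_m(A)-P(A)|=O(\sqrt{px}+x),\qquad x=\frac{v\log(e/p)+\log(1/\delta')}m.$$
Apply it with $p=e^{-j}$ and $\delta'=2^{-j-2}\delta$ for all integers $j\ge0$. With probability $1-\delta/2$,
$$P(A)\le e^{-j}\ \Longrightarrow\ |P_m(A)-P(A)|=O\big(\Delta e^{-j/4}+(j+1)\Delta^2\big). \tag{3}$$
The case $j=0$ is (a).

**(b)** Fix $J$ and $k$. The quantity $\sup_T(\sum_{J}\|\Pi_Tg_i\|^2)^{1/2}$ is a 1-Lipschitz function of $(g_i)_{i\in J}$. It is at most $\sqrt k$ times the operator norm of the matrix with rows $g_i$. That norm has expectation at most $\sqrt{|J|}+O(\sqrt d)$ (Vershynin, 2012, Theorem 5.39).

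On a product of these spheres, a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-c'x^2}$, for an absolute $c'>0$ (Ledoux, 2001, Chapter 5). Take
$$c'x^2=|J|\log(em/|J|)+|J|+k+\log(2/\delta).$$
A union bound over $J$ and $k$ has total failure probability at most $\delta/2$. Outside that event, the quantity is at most
$$\sqrt{k|J|}+O\big(\sqrt{|J|\log(em/|J|)}+\Delta\sqrt{km}\big).$$
Square this using $(x+y)^2\le1.01x^2+101y^2$.

**(c)** Take $L=1$. Then $P(\varphi>a)\le e^{2-a/2}$, so (3) gives
$$|P_m(\varphi>a)-P(\varphi>a)|=O\big(\Delta e^{-a/8}+(1+a)\Delta^2\big).$$
The integral of this bound over $0\le a\le a_0=4\log(1/\Delta)$ is $O(\Delta)$. The population integral above $a_0$ is $O(\Delta^2)$.

Only an $O(\Delta^2\log(1/\Delta))$ fraction of the inliers have $\varphi>a_0$. By (b) with $k=1$, any set of that size contributes $O(\Delta^2\log^2(1/\Delta))=O(\Delta)$ to $P_m\varphi$. This proves the first claim. For the second, $\sum_i(1-a_i)\varphi(x_i)$ is at most the sum of the $O(\Delta^2m)$ largest values of $\varphi$, and the same bound applies. ∎

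### A.2 Proof of Lemma 3.1

Minimize $\max_B\big(\|c-\nu_B\|^2-(b_B-\tau_B)^2\big)$ over $c$. The objective is $\|c\|^2$ plus a maximum of affine functions, so this is a convex quadratic program. If the minimum is at most zero, return $c$.

Otherwise, for each hypothesis attaining the maximum, write $\nu_B=c+r_Bu_B$ with $\|u_B\|=1$. Then $r_B>b_B-\tau_B>0.01\tau_B$. By optimality, $0$ lies in the convex hull of these $u_B$.

**Three directions.** Let $u,u'$ be a farthest pair among the $u_B$. If $u'=-u$, one of the halfspaces $\{\pm\langle u,x-c\rangle>0\}$ contains at most $n/2$ points. It is light for the hypothesis on its side, with $\omega=1/2$, because there $\Pr(\nu+Z\in W)=\frac12(1+H(r))$.

Otherwise choose $u''$ among the $u_B$ with $\langle u'',u+u'\rangle\le0$. It differs from $u$ and $u'$, and
$$\|u''-u\|^2+\|u''-u'\|^2=4-2\langle u'',u+u'\rangle\ge4 .$$
These are the two shortest sides of the triangle $uu'u''$. Hence the squares of any two sides sum to at least 4. All sides are at most 2, so no angle is obtuse.

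Rename the vertices $u_1,u_2,u_3$, with angles $\alpha_1,\alpha_2,\alpha_3$, and let
$$W_i=\{x:\langle u_i-u_j,x-c\rangle>0\text{ for both }j\ne i\}.$$
These regions are disjoint. Their fractions $\omega_i=(\pi-\alpha_i)/(2\pi)$ are at least $1/4$ and sum to 1. So one region, say $W_1$, has $|S\cap W_1|\le\omega_1n$. Write $\alpha,\omega,r,\nu,\tau$ for its parameters. Order the other vertices so that $\ell=\|u_1-u_2\|\le\ell'=\|u_1-u_3\|$.

**A triangle inequality.** We claim that
$$\ell+\ell'\ge4(1-\alpha/\pi)=8\omega. \tag{4}$$
Put $x=(\ell'-\ell)/(\ell'+\ell)$. No angle is obtuse, so $\ell\ge\ell'\cos\alpha$, which means $0\le x\le\tan^2(\alpha/2)$. By the law of cosines,
$$4\le\ell^2+\|u_2-u_3\|^2=(\ell+\ell')^2G(x),\qquad G(x)=\tfrac14(1-x)^2+\sin^2\tfrac\alpha2+x^2\cos^2\tfrac\alpha2 .$$
Let $z=\alpha/\pi\le1/2$. Since $G$ is convex, it suffices to show $G\le\frac14(1-z)^{-2}$ at both endpoints.

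At the right endpoint, $G=(1+\cos\alpha)^{-2}$, and $\cos\alpha\ge1-2z$. At the left endpoint, $4G(0)=3-2\cos\alpha\le1+\pi^2z^2$. The inequality $1+\pi^2z^2\le(1-z)^{-2}$ is equivalent to $\pi^2z(1-z)^2\le2-z$. Its left side is at most $4\pi^2/27<3/2$, so it holds. This proves (4).

**The mass of the wedge.** Let $Y=\langle u_1-u_2,Z\rangle/\ell$ and $Y'=\langle u_1-u_3,Z\rangle/\ell'$. The distances from $\nu$ to the bounding hyperplanes are $h=r\ell/2$ and $h'=r\ell'/2$. The event $\nu+Z\in W_1$ is $\{Y>-h,\ Y'>-h'\}$.

Since $h\ge h'\cos\alpha$ and $h'\ge h\cos\alpha$, this event contains
$$\{Y>0,\ Y'>0\},\qquad\{-h<Y<0,\ Y'>Y\cos\alpha\},\qquad\{-h'<Y'<0,\ Y>Y'\cos\alpha\}.$$
These three events are disjoint, because $Y'>Y$ on the second and $Y>Y'$ on the third. The first has probability $\omega$. The variable $Y'-Y\cos\alpha$ is a projection of $Z$ in a direction orthogonal to that of $Y$. By reflection symmetry, the second event has probability $H(h)/4$. Likewise, the third has probability $H(h')/4$. Concavity and (4) give
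$$\Pr(\nu+Z\in W_1)\ge\omega+\frac{\ell+\ell'}8H(r)\ge\omega(1+H(r)).$$
If $h\ge\tau/1000$, then $W_1$ is light.

**Thin triangles.** Suppose $h<\tau/1000$. We have $\|u_1+u_3\|^2=4-\ell'^2\le\ell^2$, so $\langle u_1,-u_3\rangle\ge1-\ell^2/2\ge1-\ell$.

One of the halfspaces $\{\pm\langle u_3,x-c\rangle>0\}$ contains at most $n/2$ points. If the positive one does, it is light for the hypothesis of $u_3$, as in the antipodal case. The negative one contains $\nu$ at depth at least $r-2h\ge r-0.002\tau$. This depth exceeds both $b-1.002\tau$ and $\tau/1000$. So in the remaining case the negative halfspace is light for the hypothesis of $u_1$. ∎

### A.3 Proof of Lemma 3.2

Let $W$ be light for a true $B$, and suppose $x=\|\Pi_Uw\|<\tau/1000$. Consider a bounding hyperplane at distance $h\ge\tau/1000$ from $\nu$. Moving the centre from $\nu$ to $\mu$ loses at most
$$\tfrac12\big(H(h)-H(h-x)\big)\le\frac{x}{2h}H(h)\le\frac{500x}\tau H(\tau)$$
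in probability across it. Also, $|S\cap W|/m\le\omega(1+\eta)\le\omega(1+H(b))-K\Delta/4$. Therefore
$$\frac{|S\cap W|}m-P(W)\le\omega\big(H(b)-H(b-1.002\tau)\big)+\frac{1000x}\tau H(\tau)-\frac{K\Delta}4. \tag{5}$$
By Lemma 2.2(a), the left side is at least $-O(\Delta)$.

For a true leaf, $x/\tau\le1/n$ and $\tau/b=1/n$. Then (5) applies, and its right side is at most $1002/n-K\Delta/4$. This is a contradiction for large $K$. A hypothesis with $b\le1.01t$ is not a leaf either.

Now let the pair be hard, with $W$ light. Then $\tau=t$ and $x<\xi t$. By subadditivity and concavity, the right side of (5) is at most $1.01\,\omega H(t)-K\Delta/4$.

Since $\mu\in W$, we have $X\in W$ whenever $Z$ lies in the cone of $W$. That event has probability $\omega$. It depends only on the direction of $\Pi_UZ$, so it is independent of $\Pi_{U^\perp}Z$. Thus $\theta\ge\omega H(t)$, and
$$-O(\Delta)\le|S\cap W|/m-P(W)\le1.01\theta-K\Delta/4 .$$
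The same inequalities hold when $W=\mathbb R^d$, because then $\theta=H(t)$ and $\eta\le H(1.01t)-K\Delta$. Both parts of (2) follow. ∎

### A.4 Proof of Lemma 3.3

Let $\Pi=\Pi_{U^\perp}$ and $D=\dim U^\perp$. For a point $x$, put $y=\Pi(x-\nu)$ and $\psi=\sqrt D\,y/\|y\|$, with $\psi=0$ if $y=0$.

**The procedure.** For each $k=1,\dots,D$, give every point of $S\cap W$ the weight $a_i=1$ and repeat these steps.

1. Let $T\subseteq U^\perp$ be the span of the top $k$ eigenvectors of $M=\sum a_i\psi_i\psi_i^\top$.
2. Record the subspace $V=T+\operatorname{span}(\sum a_i\psi_i)$.
3. Give each point of positive weight the score $\sigma_i=(\|\Pi_T\psi_i\|^2-1.1k)_+$. Stop if no score is positive. Otherwise multiply $a_i$ by $1-\sigma_i/\max_j\sigma_j$.

Each repetition except the last sets a weight to zero, so there are at most $n+1$ of them.

For every recorded $V$, list the normalizations of all nonzero vectors $\Pi_Vy_i$. If $\dim V\le3C_1\log n$, also list a $\frac12$-net of the unit sphere of $V$. The normalized integer vectors of length at most $5\sqrt{\dim V}$, in an orthonormal basis, form such a net of size $n^{O(1)}$.

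**Notation for a hard pair.** We have $0.98t\le\|\Pi w\|\le t$. Let $v=\Pi w/\|\Pi w\|$. It suffices to find a listed $u^*$ with $\langle u^*,v\rangle\ge10^{-6}$. The run with $k=D$ records $U^\perp$, so the net gives $u^*$ if $D\le3C_1\log n$. Assume from now on that $D>3C_1\log n$.

For an inlier, put
$$\zeta=\frac{\sqrt D\,\Pi Z}{\|\Pi Z\|},\qquad s=\frac{\sqrt D\,\|\Pi w\|}{\|\Pi Z\|},\qquad\lambda=\frac{\sqrt D}{\|\zeta+sv\|}.$$
Then $\psi=\lambda(\zeta+sv)$. The vector $\zeta$ is uniform on the sphere of radius $\sqrt D$ in $U^\perp$ and is independent of $(s,\Pi_UZ)$. Hence
$$\theta=\mathbb E[1_W\,h(s)],\qquad\text{where }h(s)=\Pr\big(|\langle v,\zeta\rangle|\le st/\|\Pi w\|\big).$$
Since $D$ is large, the facts about the sphere give
$$\tfrac12\min(s,1)\le h(s)\le\min(0.815s,1). \tag{6}$$

Call an inlier *ordinary* if $\|\Pi_UZ\|^2\le0.01\|Z\|^2$. This fails with probability at most $4e^{-d/400}\le\Delta$. An ordinary inlier satisfies $\|\Pi_T\zeta\|^2\le\|\Pi_Tg\|^2/0.99$ for every $T\subseteq U^\perp$.

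The law of $s$ has no atoms, so we can choose $s_*$ with $\Pr(X\in W,\ s>s_*)=0.01\theta$. Set
$$k=\lceil C_1\log n+10^6s_*^2\rceil .$$

**Claim.** *Some recorded $V$ has $\dim V\le k+1$ and $\|\Pi_Vv\|\ge0.1$.*

If $k\ge D$, take $V=U^\perp$. Suppose $k<D$, and consider the run with this $k$.

Let $\mathcal C$ be the event that $X\in W$, $X$ is ordinary and $s\le s_*$. Put $p=P(\mathcal C)$, and call the inliers in $\mathcal C$ the *core*. The vector $\zeta$ is independent of $(s,1_{\mathcal C})$. We have $P(W)-p\le0.011\theta$. By (2) and Lemma 2.2(a),
$$\frac{|S\cap W|}m\le p+1.03\theta,\qquad\frac{|(S\cap W)\setminus\text{core}|}m\le1.03\theta,\qquad\mathbb E[1_{\mathcal C}h(s)]\ge0.989\theta. \tag{7}$$

On $\mathcal C$ we have $s\le10^{-3}\sqrt k\le10^{-3}\sqrt D$. It follows that $|\lambda-1|\le2s/\sqrt D$ and $|\lambda^2-1|\le3s/\sqrt D$. Also, for every $T\subseteq U^\perp$, we have $\|\Pi_T\psi\|\le1.008\|\Pi_Tg\|+0.002\sqrt k$, and so
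$$\|\Pi_T\psi\|^2\le1.02\|\Pi_Tg\|^2+0.003k. \tag{8}$$
The event $\mathcal C$ is a Boolean combination of a few basic sets. After squaring, so is each threshold condition on $\langle u,\psi\rangle$ or $\langle u,\zeta\rangle$. Thus the functions to which we apply Lemma 2.2(c) below have superlevel sets in $\mathcal A$.

*Step 1: the core has small second moment.* Let $T\subseteq U^\perp$ have dimension $k$. For $s\le s_*$,
$$\mathbb E\big[\|\Pi_T\psi\|^2\mid s\big]\le(1+3s/\sqrt D)(k+s^2)\le k+3s\sqrt k+2s^2\le k(1+0.01h(s)).$$
The last step uses (6), the bound $s\le10^{-3}\sqrt k$, and the fact that $k$ is large.

Choose an orthonormal basis $e_1,\dots,e_k$ of $T$ with $e_2,\dots,e_k\perp v$. Lemma 2.2(c) applies to $1_{\mathcal C}\langle e_j,\psi\rangle^2$, with $L=O(1)$ for $j\ge2$ and $L=O(k)$ for $j=1$. Summing gives
$$\frac1m\sum_{\rm core}\|\Pi_T\psi_i\|^2\le k(p+0.01\theta)+O(k\Delta)\le k(p+0.02\theta). \tag{9}$$

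*Step 2: the core has small score.* Suppose $\beta m$ core points have positive score. By (8) and Lemma 2.2(b), for an absolute constant $C'$,
$$\frac1m\sum_{\rm core}\sigma_i\le C'\beta\log(e/\beta)-0.06k\beta+O(k\Delta^2)\le C'e^{-0.06k/C'}+O(k\Delta^2)=O(k\Delta^2). \tag{10}$$
The second inequality maximizes over $\beta$. The last step uses $k\ge C_1\log n$ and $\Delta^2\ge1/n$.

*Step 3: filtering spares the core.* Suppose the $k$th eigenvalue of $M/m$ exceeds $p+1.3\theta$. By (7) and (9),
$$\frac1m\sum_{\text{not core}}a_i\sigma_i\ge k\theta\,(1.3-0.02-1.1\cdot1.03)\ge0.1k\theta .$$
The run therefore continues. By (10), this repetition removes from the core at most $O(\Delta^2/\theta)$ times the weight that it removes from other points.

Since the run is finite, there is a first repetition in which the $k$th eigenvalue is at most $p+1.3\theta$. The other points start with total weight at most $1.03\theta m$. So at that time the core has lost weight $O(\Delta^2m)$. Let $V$ be the subspace recorded then.

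*Step 4: the spectral certificate.* Suppose $\|\Pi_Vv\|<0.1$. Let $u$ be the normalization of $v-\Pi_Vv$, so that $\langle u,v\rangle\ge0.99$. The vector $u$ is orthogonal to $T$ and to $\sum a_i\psi_i$. By (7),
$$\frac1m\sum_ia_i(\langle u,\psi_i\rangle+1)^2\le(p+1.3\theta)+(p+1.03\theta)=2p+2.33\theta. \tag{11}$$
We show that the core alone contributes more. Define
$$\varphi=\min\big\{(\langle u,\psi\rangle+1)^2,\ (2|\langle u,\zeta\rangle|+5)^2\big\},$$
and condition on a value $s\le s_*$.

If $s\le3$, the first term attains the minimum. The variable $Y=\langle u,\zeta+sv\rangle$ has $\mathbb EY\ge0.99s$, $\mathbb EY^2\ge1$ and $\mathbb E|Y|\le4$. Hence
$$\mathbb E[\varphi\mid s]=\mathbb E(\lambda Y+1)^2\ge2+1.98s-19s/\sqrt D\ge2+1.97s.$$
If $s>3$, then $\varphi\ge15$ whenever $\langle u,\zeta\rangle\ge0$, so $\mathbb E[\varphi\mid s]\ge7.5$.

In both cases, (6) gives $\mathbb E[\varphi\mid s]\ge2+2.41h(s)$. By (7), $\mathbb E[1_{\mathcal C}\varphi]\ge2p+2.38\theta$. Apply the weighted form of Lemma 2.2(c) to $1_{\mathcal C}\varphi$, with $L=O(1)$. It shows that the left side of (11) is at least $2p+2.38\theta-O(\Delta)$. This contradicts (11) and proves the claim.

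**From the subspace to a direction.** Let $\bar v=\Pi_Vv/\|\Pi_Vv\|$. If $10^6s_*^2\le C_1\log n$, then $\dim V\le3C_1\log n$. The net contains a vector $u^*$ with $\langle u^*,\bar v\rangle\ge1/2$, and we are done.

Otherwise $k\le3\cdot10^6s_*^2$. Let $J$ be the set of ordinary inliers in $W$ with $s>s_*$. Then $|J|/m\ge0.01\theta-O(\Delta)\ge\Delta$. By Lemma 2.2(b), the average over $J$ of $\|\Pi_Vg\|^2$ is at most $2k$, and the average of $\langle\bar v,g\rangle^2$ is $O(\log n)$. By Markov's inequality, some point of $J$ satisfies both
$$\|\Pi_V\zeta\|\le\sqrt{7k}\le4600s_*\qquad\text{and}\qquad|\langle\bar v,\zeta\rangle|=O(\sqrt{\log n})\le0.05s_* .$$
The last inequality holds because $s_*^2>10^{-6}C_1\log n$ and $C_1$ is large.

The listed vector $u^*$ of this point is the normalization of $\Pi_V\zeta+a\bar v$, where $a=s\|\Pi_Vv\|\ge0.1s_*$. Therefore
$$\langle u^*,\bar v\rangle\ge\frac{a/2}{a+4600s_*}\ge10^{-5},$$
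and $\langle u^*,v\rangle\ge10^{-6}$. ∎

### A.5 Proof of Lemma 3.4

We begin with an inequality in the spirit of Sudakov's minoration. It fixes the constant $N$.

**Lemma A.1.** *There is an $N$ such that every spherical unimodal $Y\in\mathbb R^N$ and every $t>0$ satisfy*
$$N\Pr\big(Y_1+\xi t>\max_{j>1}Y_j\big)\ge1+2\Pr(|Y_1|\le t).$$

*Proof.* The law of $Y$ is a mixture of uniform laws on centred balls. By linearity and scaling, assume that $Y$ is uniform on the ball of radius $\sqrt N$. This is a projection of the uniform law on the sphere of the same radius in $\mathbb R^{N+2}$. For $N\ge4$, its one-dimensional marginals thus have tails at most $e^{-x^2/2}$ and density at most $1/2$. In particular, $\Pr(|Y_1|\le t)\le\min(t,1)$.

Let $G(x)=\Pr(\max_{j>1}Y_j-Y_1<x)$. The event is jointly convex in $(x,Y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $G$ is log-concave. By symmetry, $G(0)=1/N$. By a union bound, $G(x_0)\ge1/2$ at $x_0=2\sqrt{\log(2N)}$. Hence
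$$NG(\xi t)\ge1+\log(NG(\xi t))\ge1+\min(1,\xi t/x_0)\log(N/2).$$
For large $N$, the right side is at least $1+2\min(t,1)$. ∎

**Constants.** Put $N'=N^2\xi^{-2}+1$. Choose $\rho>0$ so small that the following holds: if $N'$ unit vectors have pairwise inner products at most $\rho$ in absolute value, then Gram–Schmidt moves each by at most $\xi$. This choice depends only on $N'$. Choose an integer $R$ with $(1-\rho^2)^{R/2}<7\xi$, and let $d_0=2+RN'$.

**The procedure.** Start with $E=U$. The *residual* of a listed vector $u$ is $u-\Pi_Eu$. Perform $R$ rounds.

In a round, greedily choose a maximal family of normalized nonzero residuals whose pairwise inner products are at most $\rho$ in absolute value. If the family has fewer than $N'$ members, add its span to $E$ and end the round. Otherwise, use the following tournament to delete one listed vector, and restart the round.

Orthonormalize $N'$ members of the family to obtain $e_1,\dots,e_{N'}\in U^\perp$. For each $N$-element set $I\subseteq[N']$ and each $i\in I$, let
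$$A_{I,i}=\{x\in W:\ \langle e_i-e_j,x-\nu\rangle>0\text{ for all }j\in I\setminus\{i\}\}.$$
The *loser* of $I$ is an index whose set contains the fewest points of $S$. Delete the listed vector whose index loses most often. By averaging, this index loses in at least a $1/N$ fraction of the sets that contain it.

Every restart shortens the list, so the procedure takes polynomial time. Also, $\dim E\le d_0$.

**Analysis.** Let the pair be hard, and suppose the final $E$ has $\|\Pi_Ew\|<\xi t$. Then so does every earlier $E$. The residual of $u^*$ therefore always has inner product at least $7\xi t$ with $w$. In particular, its norm is always at least $7\xi$.

By maximality of the family, each completed round multiplies the norm of every surviving residual by at most $\sqrt{1-\rho^2}$. By the choice of $R$, the vector $u^*$ must be deleted in some tournament. We show that this is impossible.

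Let $i$ be its index in that tournament. Then $\langle e_i,w\rangle\ge6\xi t$. At most $\xi^{-2}$ indices $j$ have $\langle e_j,w\rangle>5\xi t$. Among the sets $I$ containing $i$, the fraction containing another such index is at most $(N-1)\xi^{-2}/(N'-1)<1/N$.

Let $I$ be any of the remaining sets. Then $\langle e_i-e_j,w\rangle\ge\xi t$ for all $j\in I\setminus\{i\}$. Conditionally on $X\in W$, the vector $(\langle e_j,Z\rangle)_{j\in I}$ is spherical unimodal. Lemma A.1 gives $P(A_{I,i})\ge(P(W)+2\theta)/N$. By Lemma 2.2(a) and (2),
$$\frac{|S\cap A_{I,i}|}m\ge\frac{P(W)+2\theta}N-O(\Delta)>\frac{P(W)+1.01\theta}N\ge\frac{|S\cap W|}{Nm}.$$
The sets $A_{I,j}$ are disjoint subsets of $W$, so $i$ is not the loser of $I$. Thus $i$ loses in less than a $1/N$ fraction of its sets, and $u^*$ is not deleted. This contradiction proves that $\|\Pi_Ew\|\ge\xi t$. ∎
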